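# Deterministic Counting for the Monomer-Dimer Model on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The monomer-dimer partition function is a weighted count of the matchings of a graph. We give two deterministic algorithms which approximate it within a factor $e^{\pm\varepsilon}$ on $n$-vertex graphs, at any fixed activity. The first takes time polynomial in $n/\varepsilon$ on all graphs of bounded arboricity, and so on all planar graphs, whatever their degrees. It rests on a degree-free version of the van den Berg–Brouwer bound for paths of disagreement. The second takes time $n(n/\varepsilon)^{o(1)}$ on all bounded-degree graphs whose $m$-vertex subgraphs have separators of size $O(m/(\ln m)^{100})$. It also applies to the hard-core and Ising models. Without a condition on separators, this running time would contradict the counting exponential time hypothesis.

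*Mathematics Subject Classification:* 68W25, 82B20, 05C70, 60K35.

*Key words and phrases:* Monomer-dimer model, approximate counting, paths of disagreement, arboricity, separators.

## 1 Introduction

The monomer-dimer model describes molecules which each occupy two adjacent sites and cannot overlap. Heilmann and Lieb [15] proved that it has no phase transition. Nevertheless, computing its partition function exactly is #P-hard, even on planar graphs [16].

Let $G=(V,E)$ be a simple graph with $n\ge4$ vertices. Fix $\lambda\ge1$, and give each edge an activity $0<\lambda_e\le\lambda$. For a subgraph $H$, put

$$Z(H)=\sum_{M\text{ a matching of }H}\ \prod_{e\in M}\lambda_e .$$

Normalizing the terms of this sum gives the monomer-dimer distribution $\mu_H$. A vertex $v$ is unmatched with probability $p_H(v)=Z(H-v)/Z(H)$, and

$$\frac1{p_H(v)}=1+\sum_{u:\,uv\in E(H)}\lambda_{uv}\,p_{H-v}(u). \tag{1.1}$$

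In particular $p_H(v)\ge1/(\lambda n)$. For $0<\varepsilon<1/2$, an *$\varepsilon$-approximation* is a number within $\varepsilon$ of $\ln Z(G)$. We write $K=\ln(n/\varepsilon)$.

We use two notions of sparsity. For an integer $D\ge1$, call $G$ *$D$-sparse* if its edges can be oriented with all out-degrees at most $D$. Equivalently, any $m$ vertices span at most $Dm$ edges. Bounded $D$ is the same as bounded arboricity, and planar graphs are 3-sparse.

The second notion concerns treewidth. We consider the conditions that every subgraph $H$ with $m\ge2$ vertices satisfies

$$\operatorname{tw}(H)\le Cm/(\ln m)^{100}, \tag{1.2}$$

or, more strongly, for some $\delta>0$,

$$\operatorname{tw}(H)\le Cm^{1-\delta}. \tag{1.3}$$

Up to the constant, these are equivalent to the same bounds for balanced separators [11]. Condition (1.3) holds for subgraphs of $\mathbf Z^d$, for graphs excluding a fixed minor [1], and for nearest-neighbour graphs in $\mathbf R^d$ [21]. Condition (1.2) only asks for a polylogarithmic saving over the trivial bound $m$.

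Van den Berg and Brouwer [7] bounded the effect of a boundary condition in terms of the maximum degree, and used this to sample in nearly linear time on lattices. They asked whether their bound could be improved. In Section 2.3 we replace the maximum degree by $D$, at the price of a logarithm, and also bound the entropy of the path of disagreement. Section 3 deduces a deterministic polynomial-time approximation scheme for $D$-sparse graphs (Theorem 3.3). Section 4 gives a counting counterpart of their nearly linear sampler, for all bounded-degree graphs satisfying (1.2) (Theorem 4.7).

## 2 Preliminaries

We first recall earlier algorithms, then two standard facts on Taylor coefficients, and then prove the result on paths of disagreement.

Throughout, we round activities down to multiples of a power of two $\lambda_*\in(\varepsilon/2n^2,\varepsilon/n^2]$, and delete edges whose activity becomes zero. Since $0\le\partial\ln Z/\partial\lambda_e\le1$, this changes $\ln Z$ by at most $\varepsilon/2$.

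### 2.1 Earlier results on approximate counting

Jerrum and Sinclair [17] gave a randomized polynomial-time scheme for all graphs. Miao and Yin [20] have reduced the time to $\tilde O(n^2/\varepsilon^2)$.

Bayati et al. [5] gave a deterministic scheme for maximum degree $\Delta$, with running time $(n/\varepsilon)^{O(\sqrt{\lambda\Delta}\ln\Delta)}$. Sinclair et al. [27] extended this to bounded connective constant, and Patel and Regts [23] gave another algorithm for bounded degree. Planar graphs satisfy neither hypothesis. For unrestricted degrees, Yin and Zhang [28] have recently obtained deterministic algorithms in the quasi-polynomial range. We know of no earlier deterministic polynomial-time scheme for all planar graphs.

Anand et al. [2] studied subquadratic counting under strong spatial mixing. They obtained randomized time $\tilde O((n/\varepsilon)^{2-c})$ on planar graphs of quadratic growth, and a subpolynomial saving on graphs of polynomial growth. They asked for faster algorithms under polynomial or subexponential growth.

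### 2.2 Zeros and Taylor coefficients

Given weights $a_v$ and $b_{uv}$ on the vertices and edges of a graph, define for a vertex set $U$

$$\Xi(U)=\sum_{S\subset U}x^{|S|}\operatorname{wt}(S),\qquad \operatorname{wt}(S)=\prod_{v\in S}a_v\prod_{uv\in E,\ u,v\in S}b_{uv}. \tag{2.1}$$

On the line graph of $G$, with $a_e=\lambda_e$ and $b\equiv0$, the value at $x=1$ is $Z(G)$. The next lemma is Barvinok's interpolation method [4, Section 2.2].

**Lemma 2.1.** *Fix an open set $\Omega\subset\mathbf C$ containing $[0,1]$. Let $\Xi$ be a real polynomial of degree at most $n$, with constant term $1$ and no zeros in $\Omega$. Then $\ln\Xi|_{x=1}$ can be computed within $\varepsilon$ from the first $k=O(K)$ coefficients of $\Xi$, in time polynomial in $k$ and their bit length.*

**Lemma 2.2.** *As a formal series, $\ln\Xi(U)=\sum_S\varphi(S)$, where $S$ runs over the nonempty connected subsets of $U$. Here $\varphi(S)$ is divisible by $x^{|S|}$ and depends only on the weighted graph induced on $S$.*

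*Proof.* Treat the $xa_v$ as independent variables. Let $\varphi(S)$ collect the monomials of $\ln\Xi(U)$ with support $S$. Setting the other variables to zero shows that it can be read from $\ln\Xi(S)$. If $S$ is disconnected, then $\Xi(S)$ factorizes, so no such monomial occurs. □

### 2.3 Paths of disagreement in sparse graphs

A *path* is a self-avoiding walk $P=(v_0,\dots,v_\ell)$, with $\ell\ge0$. Define

$$\omega(P)=\Big(\frac{Z(G-P)}{Z(G)}\Big)^2\prod_{e\in P}\lambda_e .$$

These weights go back to [15]. Note that $P$ and its reversal $\bar P$ have the same weight. Put

$$\kappa=1+\frac1{2D\lambda},\qquad A=1+8D\lambda,\qquad\gamma=\frac{\ln\kappa}{4(4+\ln(DA))}.$$

**Theorem 2.3.** *Let $G$ be $D$-sparse.*

*(a) For each vertex $v$, there is a coupling of $\mu_G$ and $\mu_{G-v}$ in which the matchings differ only on a path starting at $v$. This path has length at least $\ell$ with probability at most $2\lambda n^2\kappa^{-\ell/2}$. Hence the expected number of edges of disagreement is $O(D\lambda\ln(\lambda n))$.*

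*(b) Summing over all paths of $G$,*

$$\sum_P\omega(P)^{1-\gamma}\le4\lambda n^2. \tag{2.2}$$

The argument of [7] bounds the number of steps which follow the orientation. To bound the other steps, we read the path backwards. A similar comparison of the two directions appears in Peyre's proof of Carne's bound [25].

*Proof.* We use the coupling of [6, 7]. Draw $M\sim\mu_G$ and $M'\sim\mu_{G-v}$ independently. The component of $v$ in $M\triangle M'$ is a path starting at $v$, whose first edge, if any, lies in $M$. It equals $P$ with probability

$$\frac{Z(G-P)^2\prod_{e\in P}\lambda_e}{Z(G)Z(G-v)}=\frac{\omega(P)}{p_G(v)}. \tag{2.3}$$

Given $P$, both matchings have law $\mu_{G-P}$ off $P$, so we may replace $M'$ by $M$ there. The two matchings then differ only on $P$. Their sets of unmatched vertices agree except at the ends of $P$.

For a path $P$, write

$$r_i=p_{G-\{v_0,\dots,v_{i-1}\}}(v_i),\qquad q_i=\lambda_{v_iv_{i+1}}r_ir_{i+1}.$$

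By (1.1), there is a random walk which, having traced $(v_0,\dots,v_i)$, stops with probability $r_i$ and moves to a given new neighbour $v_{i+1}$ with probability $q_i$. Since $\prod r_i=Z(G-P)/Z(G)$, we have

$$\omega(P)=r_0r_\ell\prod_{i<\ell}q_i. \tag{2.4}$$

So the trace of this walk also has law (2.3).

Let $r_i'=p_{G-\{v_{i+1},\dots,v_\ell\}}(v_i)$ and $q_i'=\lambda_{v_iv_{i+1}}r_i'r_{i+1}'$ be the corresponding quantities for $\bar P$. We need to compare the two directions.

**Lemma 2.4.** *For every $I\subset\{0,\dots,\ell-1\}$, we have $\prod_{i\in I}q_i'\le A^{2(\ell+1)}\prod_{i\in I}q_i$.*

*Proof.* Delete $v_0,\dots,v_\ell$ in turn and compose the couplings above. This gives matchings $M_0,\dots,M_{\ell+1}$, where $M_i$ has the monomer-dimer law on $G-\{v_0,\dots,v_{i-1}\}$. Let $U$ consist of the vertices of $P$ and the far ends of the $\ell+1$ paths of disagreement. Then $|U|\le2(\ell+1)$. A vertex outside $U$ is unmatched in all the $M_i$ or in none.

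Put $g(v)=1+\sum_{u\sim v}\lambda_{uv}p_G(u)$. Apply (1.1) and compare $M_{i+1}$ with $M_0$. This shows that $|1/r_i-g(v_i)|$ is at most $\lambda$ times the expected number of neighbours of $v_i$ in $U$. As $U$ spans at most $D|U|$ edges,

$$\sum_i|1/r_i-g(v_i)|\le4D\lambda(\ell+1).$$

The same bound holds for the $r_i'$. Hence the numbers $m_i=1+|1/r_i-1/r_i'|$ have average at most $A$, and so $\prod m_i\le A^{\ell+1}$. Since $r_i'\le1$, we have $r_i'\le m_ir_i$. Thus $q_i'\le m_im_{i+1}q_i$, and the lemma follows. □

We return to the theorem. Fix an orientation with out-degrees at most $D$, and call a step *forward* if it follows the orientation. For $0\le\alpha<1$, put $\rho=D^{-\alpha}/(1+4\alpha)$ and

$$F(P)=\rho^{\ell}\prod_{i\text{ forward}}\kappa\,q_i^{-\alpha}.$$

We claim that, after any history of the walk, the expected product of the factors of $F$ still to come is at most 2. We use backward induction on the length of the history.

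Let $r$ be the current stopping probability and $Q$ the total probability of a forward step. There are at most $D$ forward steps, each of probability at most $\lambda r$. Therefore $(\kappa-1)Q\le r/2$. By concavity, their probabilities satisfy

$$\sum q^{1-\alpha}\le D^\alpha Q^{1-\alpha}\le D^\alpha(Q+\alpha).$$

The expected product is therefore at most

$$r+2\rho\big[1-r-Q+\kappa D^\alpha(Q+\alpha)\big]\le r+2\,\frac{1-r/2+2\alpha}{1+4\alpha}\le2,$$

as claimed.

Summing over the starting vertex gives $\sum_P\omega(P)F(P)\le2n$. By reversal and the Cauchy–Schwarz inequality,

$$\sum_P\omega(P)\sqrt{F(P)F(\bar P)}\le2n. \tag{2.5}$$

Every edge of $P$ is forward in exactly one of $P$ and $\bar P$. So for $\alpha=0$ we have $F(P)F(\bar P)=\kappa^\ell$. Together with (2.3) and $p_G(v)\ge1/(\lambda n)$, this proves (a).

Now take $\alpha=2\gamma$, so that $\kappa\rho^2A^{-2\alpha}\ge1$. By Lemma 2.4 and (2.4),

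$$F(P)F(\bar P)\ge(\kappa\rho^2)^\ell\Big(A^{2(\ell+1)}\prod_{i<\ell}q_i\Big)^{-\alpha}\ge(A\lambda n)^{-2\alpha}\omega(P)^{-\alpha}.$$

Hence (2.5) bounds the sum in (2.2) by $2n(A\lambda n)^\alpha\le4\lambda n^2$. This proves (b). □

## 3 Counting on graphs of bounded arboricity

### 3.1 The method and its motivation

Deleting vertices one at a time writes $1/Z(G)$ as a product of $n$ probabilities $p_H(v)$. Subgraphs of $G$ are $D$-sparse, so it is enough to explain how to estimate $p_G(v)$.

Following [5], we use Godsil's path tree [13]. Its nodes are the paths starting at $v$, and the children of a path are its extensions by one edge. The node $P$ has value $r(P)=r_\ell$. By (1.1),

$$r(P)=\Big(1+\sum_{P'\text{ child of }P}\lambda_{P'}\,r(P')\Big)^{-1}, \tag{3.1}$$

where $\lambda_{P'}$ is the activity of the last edge of $P'$. The root has value $p_G(v)$.

When degrees are large, even the first $\ln n$ levels may contain superpolynomially many nodes. By (2.2), polynomially many nodes carry nearly all the weight $\omega$. We cannot select them directly, since $\omega$ involves the unknown probabilities. Instead we let the current approximation decide where the tree grows.

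The algorithm maintains a subtree $\mathcal T$, initially the root alone. A leaf of $\mathcal T$ is *open* if it has children in the full tree. Give all leaves the value $\hat r=1$, and compute $\hat r$ at the other nodes by (3.1). The *sensitivity* of a leaf $P=(v_0,\dots,v_\ell)$ is

$$s(P)=\prod_{i<\ell}\lambda_{v_iv_{i+1}}\hat r_i^{\,2},\qquad\text{where }\hat r_i=\hat r(v_0,\dots,v_i).$$

Fix a threshold $0<\tau<1$. As long as some open leaf has $s(P)\ge\tau$, add all its children and grandchildren to $\mathcal T$ and recompute. Then output the value $\hat r_0$ at the root. Note that open leaves always have even depth.

### 3.2 Bounds on the number of steps and on the error

**Lemma 3.1.** *The algorithm makes at most $2\lambda n/(\lambda_*\tau)$ expansions.*

*Proof.* Regard $\hat r_0$ as a function of the value $y\in[0,1]$ at the chosen leaf. It is a fractional linear function with nonnegative coefficients. It is increasing, because the depth is even, and hence it is concave. Its derivative at $y=1$ is $s(P)$.

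All computed values are at least $1/(\lambda n)$. An expansion therefore lowers $y$ from 1 by at least $\lambda_*/(2\lambda n)$. By concavity, $\hat r_0$ falls by at least $\tau\lambda_*/(2\lambda n)$. But $\hat r_0$ stays in $[0,1]$. □

**Lemma 3.2.** *The output satisfies $0\le\hat r_0-p_G(v)\le3(\lambda n)^2\tau^{\gamma/4}$.*

*Proof.* At an internal node of $\mathcal T$,

$$\hat r(P)-r(P)=-\hat r(P)r(P)\sum_{P'}\lambda_{P'}\big(\hat r(P')-r(P')\big).$$

Iterate this down to the leaves. Only open leaves contribute, and all contribute with a positive sign. Using $r_\ell\ge1/(\lambda n)$, we get

$$0\le\hat r_0-p_G(v)=\sum_{P\text{ open}}(1-r_\ell)\prod_{i<\ell}\lambda_{v_iv_{i+1}}\hat r_ir_i\le\lambda n\sum_{P\text{ open}}\sqrt{s(P)\omega(P)}.$$

By (2.3), the weights $\omega(P)$ of these leaves sum to at most 1. The same is true of their sensitivities. Indeed, the walk of Section 2.3 can be run on $\mathcal T$ with $\hat r$ in place of $r$, and it ends at a leaf $P$ with probability $s(P)/\hat r_0$.

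If $\omega(P)>\sqrt\tau$, then $s(P)<\tau<\sqrt\tau\,\omega(P)$. Such leaves contribute at most $\tau^{1/4}$ to the last sum. By (2.2), the other leaves have total weight at most $4\lambda n^2\tau^{\gamma/2}$. By Cauchy–Schwarz they contribute at most $2\lambda n\tau^{\gamma/4}$. □

**Summary and first main result.** Take $\tau$ to be the largest power of two with $3(\lambda n)^2\tau^{\gamma/4}\le\varepsilon/(4\lambda n^2)$. Each of the $n$ numbers $\ln p_H(v)$ is then found within $\varepsilon/(4n)$. Each expansion adds at most $n^2$ nodes. Every computed value is a ratio of monomer-dimer partition functions of subforests of $\mathcal T$, so exact arithmetic has polynomial cost. Since $1/\gamma=O(D\lambda\ln(2D\lambda))$, we have proved the following.

**Theorem 3.3.** *On every $D$-sparse graph with activities at most $\lambda$, an $\varepsilon$-approximation can be computed deterministically in time*

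$$(\lambda n/\varepsilon)^{O(D\lambda\ln(2D\lambda))}.$$

*In particular, counting matchings has a deterministic fully polynomial approximation scheme on planar graphs, and on every class of graphs excluding a fixed minor.*

## 4 Counting in almost linear time on graphs with small separators

### 4.1 The method and its motivation

In this section $G$ has maximum degree at most $\Delta$, where $\Delta\ge3$, and satisfies (1.2) or (1.3). Implied constants may depend on $\Delta,C,\delta$ and the model parameters.

By Lemma 2.1, our task is to compute the polynomial (2.1) modulo $x^{k+1}$, for $k=O(K)$. We may assume that $k$ is large and that $k\ge\log_2n$. Listing connected sets, as in [23], costs $n2^{O(k)}$. We need $n2^{o(k)}$.

Our starting point is the shifting idea of Baker [3]: among many nearly disjoint cuts, one meets a given $k$-set in few points. Zbarsky [29] used this to count self-avoiding walks on lattices in subexponential time. Nederlof [22], building on the pattern covering of Fomin et al. [12], counted $k$-matchings and independent $k$-sets of planar graphs in time $2^{\tilde O(\sqrt k)}n^{O(1)}$. We have neither coordinates nor planarity, and must be nearly linear in $n$.

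The main obstacle is exponential growth. A cut at every $J$-th level meets the set in about $k/J$ points, but locating each point can take order $J$ bits, so nothing is gained. Lemma 4.4 overcomes this by using a second, much longer, scale.

A *$B$-partition* of a graph divides its vertices into parts $X_\sigma$, possibly empty, indexed by the nodes of a rooted forest. Each part has at most $B$ vertices, and each node has at most $B$ children. Each edge lies inside a part, or joins the parts of a node and one of its children. Given a $B$-partition, ordinary dynamic programming computes $\Xi$ with $2^{O(B)}$ series operations per node.

### 4.2 Construction of walls

There are cubic graphs $\Gamma_h$ on $h$ vertices, for even $h\ge4$, with treewidth $\Omega(h)$; expanders have this property [14]. If $\Gamma_h$ is a minor of a subgraph of $G$ with at most $3h(R+1)$ vertices, then (1.2) gives $(\ln h)^{100}=O(R)$, and (1.3) gives $h^\delta=O(R)$. So we can fix an even $h=h(R)$ for which this is impossible, with

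$$\ln h=O(R^{1/100})\ \text{ under (1.2)},\qquad h=O(R^{1/\delta})\ \text{ under (1.3)}. \tag{4.1}$$

The next lemma finds a cheap separator with few exceptional vertices. Such separators were studied by Dvořák [10], following Plotkin, Rao and Smith [26]. Our use of a small number of breadth-first trees is close in spirit to Bonnet et al. [8].

**Lemma 4.1.** *Let $H$ be an induced subgraph, $\nu$ a probability distribution on its vertices, and $f$ a nonnegative integer cost on its vertices with $f(H)\le2^L$, where $L\ge1$. Let $t\ge1$, $R=\lceil tL\rceil+1$ and $h=h(R)$. With $O(h|H|)$ arithmetic operations we can find vertex sets $W,Q$ such that*

$$f(W)\le f(H)/t,\qquad|Q|\le30h^3(R+1)^2,$$

*and every component of $H-W-Q$ has $\nu$-mass at most $2/3$.*

*Proof.* To *carve* a graph, grow a ball around any vertex until the next sphere costs at most $1/t$ times the ball. Put that sphere in $W$, remove the ball and the sphere, and repeat. This takes linear time and gives $f(W)\le f(H)/t$. The balls are the components left after removing $W$. Each has a spanning tree of depth at most $R$, since $(1+1/t)^t\ge2$.

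Put $\eta=1/(30h^2(R+1))$, and start with $Q=\emptyset$. In round $i$, carve $H-Q$ afresh, and stop if no ball has mass above $2/3$. Otherwise let $T_i$ be the tree of that ball, with root $o_i$. Add to $Q$ all vertices whose subtree in $T_i$ has mass above $\eta$. There are at most $(R+1)/\eta$ of these. It remains to show that fewer than $h$ trees are produced.

Suppose $T_1,\dots,T_h$ are produced. Any two share a vertex set of mass above $1/3$. For each edge $e=ij$ of $\Gamma_h$, independently draw $z_e$ from $\nu$ conditioned on $T_i\cap T_j$. Let $P_{i,e}$ be the path in $T_i$ from $o_i$ to $z_e$.

Take $i<j$ and distinct edges $e\ni i$, $e'\ni j$. The path $P_{j,e'}$ is independent of $z_e$, and avoids the vertices added to $Q$ in round $i$. So each of its vertices lies on $P_{i,e}$ with probability at most $3\eta$. The probability that some such pair of paths meets is at most $\frac12(3h)^2\cdot3\eta(R+1)<1$. Fix an outcome in which none does.

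For $e=ij$ with $i<j$, the root $o_i$ is not on $P_{j,e}$, because it also lies on the other two paths of $T_i$. Cut $P_{i,e}$ just before it first meets $P_{j,e}$. The unions of the three paths at each root are now connected, pairwise disjoint, and adjacent whenever $ij$ is an edge. They form a $\Gamma_h$ minor on at most $3h(R+1)$ vertices, a contradiction. □

We now apply this recursively, as in the tree-partitions of Ding and Oporowski [9].

**Lemma 4.2.** *Let $H$ be an induced subgraph with at most $2^\ell$ vertices, where $\ell\ge2$. Let $f$ be a nonnegative integer cost of total $2^{O(\ell)}$, and let $t\ge1$. In time $|H|B^{O(1)}$ we can find a set $W$, called a wall, with $f(W)\le f(H)/t$, and a $B$-partition of $H-W$ with $O(\ell|H|)$ nodes. Here*

$$\ln B=O\big((t\ell^2)^{1/100}\big)\ \text{ under (1.2)},\qquad B=(t\ell)^{O(1)}\ \text{ under (1.3)}.$$

*Proof.* We process pairs $(Y,T)$ with $Y$ connected, $T\subset Y$ and $|T|\le b$, where $b$ is chosen below. The initial pairs are the components of $H$, with $T=\emptyset$. If $Y=T$, it becomes a part without children.

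Otherwise let $N$ be the set of neighbours of $T$ in $Y\setminus T$. Let $\nu$ be the average of the uniform distributions on $Y\setminus T$ and on $N$, or just the former if $N$ is empty. Starting from $Y\setminus T$, apply Lemma 4.1, with a parameter $t'$ and with $\nu$ normalized, to each component of mass above $1/(4\Delta)$, until none remains. There are $O(\ln\Delta)$ generations of at most $4\Delta$ calls each. So the number of calls is at most a constant $a=a(\Delta)$.

Let $W_Y$ and $Q_Y$ be the unions of the sets found. Add $W_Y$ to the wall, and make $X=T\cup Q_Y$ a part. For each component $Y'$ of $Y\setminus(X\cup W_Y)$, let $T'$ consist of its vertices adjacent to $X$. Process $(Y',T')$ as a child of $X$ if $T'\ne\emptyset$, and as a new root otherwise.

Since $\nu(Y')\le1/(4\Delta)$,

$$|Y'|\le|Y|/2,\qquad|T'|\le\frac{|N|}{2\Delta}+\Delta|Q_Y|\le\frac b2+\Delta|Q_Y|.$$

So $b=60a\Delta h^3(R+1)^2$ preserves $|T'|\le b$. Each part has at most $2b$ vertices and at most $2\Delta b$ children. As $T'$ belongs to the child's part, edges of $H-W$ join only equal or consecutive parts. Thus $B=2\Delta b$ suffices.

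The recursion has at most $\ell+1$ levels, and the sets $Y$ at one level are disjoint. Taking $t'=a(\ell+1)t$ gives $f(W)\le f(H)/t$. Then $R=O(t\ell^2)$, and (4.1) gives the bounds on $B$. □

### 4.3 Three reductions

From now on all series are taken modulo $x^{k+1}$. Let $\operatorname{time}(\ell)$ be the number of operations our method needs to compute $\Xi$ on an induced subgraph with at most $2^\ell$ vertices and arbitrary vertex weights. Fixing the set $S$ of (2.1) on some vertices only produces an explicit factor and changes the weights of their neighbours. It therefore leaves a problem of the same kind.

The first reduction passes from $G$ to partitioned graphs.

**Lemma 4.3.** *Let $2\le u\le2^k$, and let $B$ be given by Lemma 4.2 with $\ell=k$ and $t=(2k+1)u$. In time $n2^{O(k/\ln u)}(Bk)^{O(1)}$, the computation of $\Xi(V)$ reduces to $2^{O(k/\ln u)}$ computations on induced subgraphs with given $B$-partitions.*

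*Proof.* Let $\mathcal W_0$ be the set of walks of $2k$ steps, where a step may stay in place. It has $2^{O(k)}$ elements. Every connected set of at most $k$ vertices is the range of such a walk.

Given walls $W_1,\dots,W_i$, let $\mathcal W_i$ consist of the walks which meet all of them. Let $f(v)$ be the total number of visits of these walks to $v$. We can compute $f$ in time $n2^ik^{O(1)}$, by inclusion–exclusion over the avoided walls and the usual recursion for counting walks. Lemma 4.2 gives a wall $W_{i+1}$ with

$$|\mathcal W_{i+1}|\le f(W_{i+1})\le(2k+1)|\mathcal W_i|/t=|\mathcal W_i|/u.$$

After $g=O(k/\ln u)$ rounds no walk remains. So every connected set of at most $k$ vertices avoids some wall. By Lemma 2.2,

$$\ln\Xi(V)=\sum_{\emptyset\ne I\subset\{1,\dots,g\}}(-1)^{|I|+1}\ln\Xi\Big(V\setminus\bigcup_{i\in I}W_i\Big).$$

Each graph on the right inherits a $B$-partition. □

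The other two reductions use *marking*. Suppose every $S$ with $|S|\le k$ meets one of the sets $L_1,\dots,L_J$ in at most $s$ points. Classify $S$ by the first index $j$ for which this happens. For $i\le j$, multiply the vertex weights in $L_i$ by a variable $y_i$. Class $j$ consists of the terms of degree above $s$ in each of $y_1,\dots,y_{j-1}$ and at most $s$ in $y_j$. So it suffices to compute the $j$-th marked sum modulo $y_j^{s+1}$. By interpolation at $y_i\in\{0,\dots,k\}$, a computation with marks reduces to $(k+1)^J$ computations without them.

The second reduction passes from partitioned graphs to small graphs.

**Lemma 4.4.** *Given a $B$-partition of an induced subgraph, with $B=2^\beta$ for an integer $\beta\ge1$, we can compute $\Xi$ at a cost per node of*

$$\exp\big(O(k/\beta+\beta^5+\beta^2\ln k)\big)\cdot\operatorname{time}(4\beta^5).$$

*Proof.* Put $J=\beta^2$, $\theta=\beta^4$ and $s=\lfloor k/J\rfloor$. Let $Y_\sigma$ be the union of the parts at $\sigma$ and its descendants. For $I\subset X_\sigma$, define

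$$F_\sigma(I)=\sum_{S\subset Y_\sigma,\ S\cap X_\sigma=I}x^{|S|}\operatorname{wt}(S).$$

We compute these series for $|I|\le s$, from the leaves upwards. This is enough: place a node with an empty part above each root, and multiply the series $F(\emptyset)$ of these nodes.

Let $Y^\circ_\sigma$ consist of the parts at most $\theta$ levels below $\sigma$, including $X_\sigma$, and define $F_\sigma^\circ$ using $Y_\sigma^\circ$. Fixing $I$ changes weights only one level below $\sigma$. A connected set of at most $\theta$ vertices which meets that level goes no deeper than level $\theta$. By Lemma 2.2, the ratios $F_\sigma(I)/F_\sigma(\emptyset)$ and $F^\circ_\sigma(I)/F^\circ_\sigma(\emptyset)$ therefore agree modulo $x^{\theta+1}$. So, for every $I\subset X_\sigma$,

$$F_\sigma(I)=\frac{F_\sigma(\emptyset)}{F_\sigma^\circ(\emptyset)}\big(F^\circ_\sigma(I)+E_\sigma(I)\big),\qquad x^{\theta+1}\mid E_\sigma(I). \tag{4.2}$$

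The denominators have constant term 1, so the divisions are legitimate.

Now fix a node $\pi$ and $I\subset X_\pi$ with $|I|\le s$. Let $L_j$ be the union of the parts $j$ levels below $\pi$, for $1\le j\le J$. These sets are disjoint, so marking applies. Fix $j$.

Condition the marked sum on the part of $S$ above level $j$, and on the sets $I_\sigma=S\cap X_\sigma$ at level $j$. The subtrees then contribute $\prod_\sigma F_\sigma(I_\sigma)$. Substitute (4.2) and expand. Let $\mathcal L$ be the set of nodes at which the term $E_\sigma$ is chosen. Modulo $x^{k+1}$ and $y_j^{s+1}$, we need only consider

$$|\mathcal L|\le k/\theta,\qquad\sum_{\sigma\in\mathcal L}|I_\sigma|\le s.$$

There are at most $(B^J+1)^{k/\theta}$ choices of $\mathcal L$. For each, there are at most $2^{s+|\mathcal L|}B^s$ choices of $(I_\sigma)_{\sigma\in\mathcal L}$: choose the sizes first and then the elements. There are at most $(B+1)^s$ choices of $I$. All three numbers are $\exp(O(k/\beta))$.

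For each choice, the remaining sum is a known factor times a marked $\Xi$, with modified vertex weights, on

$$L_1\cup\dots\cup L_{j-1}\cup\bigcup_{\sigma\text{ at level }j,\ \sigma\notin\mathcal L}Y_\sigma^\circ .$$

This set has at most $B^{J+\theta+2}\le2^{4\beta^5}$ vertices. The series $F_\sigma^\circ(I_\sigma)$ are computations of no greater size, and the required $E_\sigma(I_\sigma)$ then follow from the earlier tables. Interpolation accounts for the term $\beta^2\ln k$. □

The third reduction passes from small graphs to graphs with a finer partition.

**Lemma 4.5.** *Let $H$ be an induced subgraph with at most $2^\ell$ vertices, for an integer $\ell\ge2$. Let $B$ be given by Lemma 4.2 with $t=\ell^3$. Then computing $\Xi$ on $H$ reduces to $\exp(O(k/\ell+\ell^3\ln k))$ computations on induced subgraphs of $H$ with given $B$-partitions. The time for the reduction obeys the same bound.*

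*Proof.* Construct walls $W_1,\dots,W_t$ in turn. In each round, give cost $2^i$ to a vertex which lies in $i$ earlier walls. A round multiplies the total cost by at most $1+1/t$, so the total never exceeds $e2^\ell$. Hence each vertex lies in at most $2\ell$ walls.

Every $S$ with $|S|\le k$ therefore meets some wall in at most $s=\lfloor2k/\ell^2\rfloor$ points. Apply marking, and list the at most $(2^\ell+1)^s$ possibilities for $S\cap W_j$. Each leaves a computation on $H-W_j$. □

### 4.4 A bound on the running time

First assume (1.2). We claim that

$$\operatorname{time}(\ell)\le\exp(O(k/\ln k))\qquad\text{for }\ln k\le\ell\le k^{1/4}. \tag{4.3}$$

In Lemma 4.5 we may take $B=2^\beta$ with $\beta=\lceil C_1\ell^{1/20}\rceil$, for a constant $C_1$. If $B\le\sqrt k$, we finish by ordinary dynamic programming, at total cost $\exp(O(k/\ell+k^{3/4}\ln k))$. Otherwise Lemma 4.4 gives

$$\operatorname{time}(\ell)\le\exp\big(O(k/\beta+k^{3/4}\ln k)\big)\operatorname{time}(4\beta^5),$$

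where $\ln k\le4\beta^5\le\sqrt\ell$ for large $k$. This recursion has $O(\ln\ln k)$ rounds. The successive values of $\beta$ fall by a factor of at least 2, and those used in Lemma 4.4 exceed $\frac12\log_2k$. So the terms $k/\beta$ sum to $O(k/\ln k)$, which proves (4.3).

Now use Lemma 4.3 with $u=k$. Then $t\ell^2=O(k^4)$, so we can apply Lemma 4.4 with $\beta=\Theta(k^{1/25})$. Since $4\beta^5=\Theta(k^{1/5})$, (4.3) applies. The total cost is $n\exp(O(k/\ln k))$.

Next assume (1.3). Use Lemma 4.3 with $u=2^{\lceil k^c\rceil}$, then Lemma 4.4 with $\beta=\Theta(k^c)$, and then Lemma 4.5 with $\ell=4\beta^5$. The last step gives $B=\ell^{O(1)}$. For a small enough constant $c>0$, this is at most $\sqrt k$, and also $\ell^3\ln k\le\sqrt k$. Ordinary dynamic programming finishes the computation, at total cost $n\exp(O(k^{1-c}))$.

Finally we account for bit lengths. Suppose the weights have a common denominator, and that it and the numerators have $O(k)$ bits. Along the recursion, a vertex weight is multiplied by at most $\Delta$ edge weights and by $k^{O(1)}$ integers of size at most $k$. Apart from this we use interpolation on $\{0,\dots,k\}$, and sums, products, inverses, logarithms and exponentials of series truncated at degree $k$. All numbers therefore have $k^{O(1)}$ bits, and the bounds are unchanged.

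**Proposition 4.6.** *For such weights and $k\ge\log_2n$, the coefficients of $\Xi(V)$ up to degree $k$ can be computed exactly in time $n\exp(O(k/\ln k))$ under (1.2), and in time $n\exp(O(k^{1-c}))$ under (1.3).*

**Summary and second main result.** The algorithm computes $O(K)$ coefficients by Proposition 4.6 and then applies Lemma 2.1. The required zero-free regions are known for the following models.

1. *The monomer-dimer model with activities at most $\lambda$.* The zeros are real and at most $-1/(4\Delta\lambda)$ [15]. We work on the line graph. It has bounded degree and inherits (1.2) or (1.3), since the line graph of $H$ has treewidth at most $\Delta(\operatorname{tw}(H)+1)$.
2. *The hard-core model with fixed rational activity $0<z<(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$.* Here $a_v=z$ and $b_{uv}=0$. A neighbourhood of $[0,1]$, independent of the graph, is zero-free [24].
3. *The ferromagnetic Ising model in a nonzero field.* Its partition function is $\sum_Sz^{|S|}w^{|\partial S|}$, where $\partial S$ is the edge boundary and $z,w\in(0,1)$ are fixed rationals. Here $a_v=zw^{\deg v}$ and $b_{uv}=w^{-2}$. All zeros satisfy $|x|=1/z$ [18].

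**Theorem 4.7.** *For each of these models, on graphs of maximum degree at most $\Delta$ which satisfy (1.2), an $\varepsilon$-approximation can be computed deterministically in time*

$$n\exp\big(O(K/\ln K)\big)=n\,(n/\varepsilon)^{O(1/\ln\ln(n/\varepsilon))}.$$

*Under (1.3), the time is $n\exp(O(K^{1-c}))$ for a constant $c>0$.*

### 4.5 Remarks

1. Some condition like (1.2) is necessary. Under the counting exponential time hypothesis, the matchings of a cubic graph cannot be counted in time $2^{o(n)}$ [19]. Precision $\varepsilon=2^{-2n}$ determines their number. So even the running time $n^{O(1)}\varepsilon^{-o(1)}$ is impossible on all cubic graphs.

2. Condition (1.2) covers graphs whose balls of radius $r$ have $\exp(O(r^{1/101}))$ vertices. To see this, carve an $m$-vertex subgraph with unit costs and with $t$ a small multiple of $(\ln m)^{100}$. For the three models above, this answers the question of [2] for polynomial growth and for a range of subexponential growth.

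3. We have not optimized the exponent 100, and the constants make Theorem 4.7 an asymptotic result only.

4. Theorem 3.3 allows arbitrary degrees, whereas Theorem 4.7 does not. We do not know whether matchings can be approximately counted in almost linear time on planar graphs of unbounded degree.
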